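# Gradient Noise Causes Attention Entropy Collapse, and σReparam Prevents It

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention entropy collapse often accompanies unstable Transformer training, and σReparam removes it in experiments. We give a dynamical theory of both observations for a softmax attention head with Gaussian-like inputs and noisy labels. The population loss of this head penalizes low entropy, and gradient flow never collapses. Nevertheless, for every constant learning rate and every batch size, SGD on the key and query matrices almost surely either sends both matrices to zero or sends the entropy to zero at rate $t^{-1+o(1)}$. For a fixed small learning rate and sufficiently wide inputs, collapse is certain. It produces rare gradient spikes of unbounded size, and we locate its point of no return up to a logarithm. With σReparam, the head recovers from every drop in entropy in finite expected time, at every learning rate. When the key and query matrices are merged, we find a phase transition in the learning rate, compute it exactly in an example, and show that σReparam removes it.

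**Keywords:** self-attention, entropy collapse, stochastic gradient descent, stability, spectral normalization

## 1 Introduction

Transformer training can fail abruptly. Zhai et al. (2023) observed that such failures come with *entropy collapse*, in which the rows of the attention matrix become almost one-hot. They proposed σReparam, which divides each weight matrix by its spectral norm and multiplies it by a learned scalar. The method stabilizes training on many tasks, although it leaves the function class unchanged.

Their theory consists of an entropy bound at fixed weights and a bound on one idealized Adam update. It does not show that training collapses or that σReparam stops it, since the learned scalar is itself free to grow. They also left open whether collapse and instability are causally related. We therefore ask: 1) What drives entropy to zero when this hurts the loss? 2) Why does a change of parameterization stop it?

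We answer both questions for an attention head trained by SGD. At low entropy, only examples whose two largest logits nearly tie produce a noticeable gradient. Their mean gradient softens the attention, while their noise inflates the weights and sharpens it. Saturation suppresses both effects at essentially the same rate, so the noise never becomes negligible. In the standard parameterization its effect grows with the weights and eventually wins. Under σReparam, the scale of the logits is capped by a scalar that sees only the radial part of the gradient, and there the mean wins.

Our results are as follows. Here $\eta$ is the learning rate, $B$ the batch size and $d$ the token dimension.

1. **Without noise there is no collapse.** Gradient flow keeps the entropy bounded below, and low entropy costs a constant excess loss (Proposition 3.2).
2. **SGD collapses at every learning rate.** Unless the weights tend to zero, the entropy decays as $t^{-1+o(1)}$ and gradient spikes grow as $t^{1/2+o(1)}$. The point of no return is a squared weight norm of about $B/(\eta d)$ (Theorem 3.3).
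3. **σReparam prevents collapse at every learning rate.** The bound on the recovery time depends on neither $d$ nor $B$ (Theorem 3.4).
4. **A single logit matrix has a critical learning rate** of order $B/d^2$. For a two-token task it equals $5B/(d-1)^2$ (Theorem 3.5).

## 2 Related Works

Growth of attention logits is a well documented failure mode (Zhai et al., 2023; Wortsman et al., 2023). Much of its theory concerns fixed weights. Bao et al. (2024) and Qi et al. (2025) relate localized attention to the query–key spectrum. Giorlandino and Goldt (2025) locate entropy collapse at initialization. Ormaniec et al. (2024) and Emadi (2026) analyze the Hessian and the sensitivity of attention. Numerical error is a separate source of collapse (Xie et al., 2026), whereas our gradients are exact and unbiased.

Gradient dynamics are known to concentrate attention when doing so lowers the loss (Tarzanagh et al., 2023; Varre et al., 2026; Liu et al., 2026). Balasubramanian (2026) proves divergence caused by minibatching in linear self-attention, which has no softmax. To our knowledge, ours is the first proof that training drives entropy to zero *against* the population loss, and the first guarantee for σReparam along a training trajectory.

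Several ingredients are known. Gradients orthogonal to the weights increase their norm (Salimans and Kingma, 2016). Gradient flow conserves the imbalance between two factors (Du et al., 2018), and noise changes it (Ziyin et al., 2024). Near-ties govern the low-temperature limit of softmax, as Rastegar (2026) shows for mixture-of-experts objectives. Our martingale arguments follow the Lyapunov method of Lamperti (1960).

## 3 Method

### 3.1 Attention Entropy

We write $|\cdot|$, $\|\cdot\|$ and $\sigma(\cdot)$ for the Euclidean, Frobenius and spectral norms. Let $d,T\ge2$. An example consists of a query token $q\in\mathbb R^d$, key tokens $x_1,\dots,x_T$ forming the rows of $X\in\mathbb R^{T\times d}$, and a continuously differentiable loss $\varphi$ of the attention vector. The random function $\varphi$ contains the values, the label and all later layers.

Given a logit matrix $M\in\mathbb R^{d\times d}$, the head computes $a=XMq$ and $p=\operatorname{softmax}(a)$. With $J=\operatorname{diag}(p)-pp^\top$, the gradient of $\varphi(p)$ in $M$ and its radial part are
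$$G=X^\top J\,\nabla\varphi(p)\,q^\top,\qquad s=\langle G,M\rangle=\langle\nabla\varphi(p),Ja\rangle .$$

Initial weights are deterministic. At step $t$ we draw $B$ examples, i.i.d. given the past, and average their gradients to obtain $G_t$ and $s_t=\langle G_t,M_t\rangle$. Conditional expectation given the past is $\mathbb E_t$. The law of the examples may depend on the past, as it does when other layers are trained. We require the following with one constant $\Lambda\ge1$.

**(A1) Regularity.** The pair $(q,X)$ has a density $w\in[1/\Lambda,\Lambda]$ relative to the standard Gaussian law, and $|\nabla\varphi|\le\Lambda$.

**(A2) Noise.** There is a set $\mathcal O$ of key matrices whose Gaussian probability, conditional on $Xv=z$, is at least $1/\Lambda$ for every unit $v$ and every $|z|\le1$. For $X\in\mathcal O$ and every $p$, the covariance of $\nabla\varphi(p)$ given $(q,X)$ is at least $I/\Lambda$ on $\mathbf 1^\perp$.

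**(A3) Convexity.** The function $m(p,q,X)=w(q,X)\,\mathbb E[\nabla\varphi(p)\mid q,X]$ is $\Lambda$-Lipschitz in $X$, and
$$\langle m(p,q,X)-m(p',q,X),\,p-p'\rangle\ge\mathbf 1_{\mathcal O}(X)\,|p-p'|^2/\Lambda .$$

**Examples.** Take Gaussian inputs and a label $y$ whose conditional probabilities are bounded below and uniformly Lipschitz in $X$.

- The *pointer task* has $y\in\{1,\dots,T\}$ and $\varphi(p)=\frac12|p-e_y|^2$. It satisfies (A1)–(A3) with $\mathcal O$ the whole space and $\Lambda$ independent of $d$.
- A classifier applies cross-entropy to $\sum_jp_jW_Vx_j/\sqrt{1+|x_j|^2/d}$, where $W_V$ is fixed, has centered columns and has rank greater than $T$. Given $Xv=z$, the $T$ value vectors are almost surely linearly independent. By compactness in $(v,z)$, their least singular value exceeds some fixed $\varepsilon>0$ with probability at least $1/2$. Taking this event as $\mathcal O$ gives (A1)–(A3), with $\Lambda$ depending on $W_V$ and $d$. Adding the outputs of other trained heads to the class logits preserves (A1) and (A2).

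Constants $c,C,\beta_0>0$ depend only on $T$ and $\Lambda$. Constants $c',C'$ may also depend on the other fixed parameters. In almost sure statements, $O(\cdot)$ and $o(\cdot)$ may depend on the trajectory. Put
$$\beta=\|M\|,\qquad H=\mathbb E\,\mathrm{Ent}(p),\qquad h=\mathbb E_{q\sim N(0,I)}\frac1{1+|Mq|},$$
where $\mathrm{Ent}(p)=-\sum_jp_j\log p_j$. A subscript $t$ denotes the value at step $t$, given the past.

The head **collapses** if $H_t\to0$. Training is **stable** if
$$\limsup_{t\to\infty}\frac1t\sum_{u<t}\mathbb E\,H_u^{-k}<\infty\quad\text{for every }k\ge1 .$$
Stable training collapses with probability zero, by Fatou's lemma. Its expected long-run fraction of steps with entropy below $\varepsilon$ is $O(\varepsilon^k)$ for every $k$.

The first lemma shows that entropy measures both the restoring force and the noise. All proofs are in the appendices.

**Lemma 3.1 (One-step estimates).** *Under (A1) and (A2), the following hold for one example.*

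*(a) $ch\le H\le Ch$, and $\dfrac1{1+\beta}\le h\le\dfrac{C\log(2+\beta)}{1+\beta}$.*

*(b) $|s|\le C$, $\mathbb E|s|\le Ch$ and $\mathbb Es^2\le C\beta^2$. For unit vectors $y,y'$ we have $\mathbb E(y^\top Gy')^2\le Ch$. For every $k>0$ we have $\mathbb E\|G\|^k\le C'_kh$.*

*(c) $\mathbb E\|G\|^2\ge cd^2h$. Moreover, let $M=KQ^\top$, and obtain $\tilde G$ from $G$ by keeping $(q,X)$ and resampling $\varphi$. With probability at least $c/(1+\beta)$,*
$$\|(G-\tilde G)Q\|^2+\|(G-\tilde G)^\top K\|^2\ge cd\,(\|K\|^2+\|Q\|^2).$$

*(d) Under (A3) as well, there is $\beta_0\ge1$ such that $\mathbb Es\ge ch$ whenever $\beta\ge\beta_0$.*

### 3.2 The Standard Parameterization

Let $M=KQ^\top$ with $K,Q\in\mathbb R^{d\times n}$, for any head dimension $n\ge1$, and put $R=\|K\|^2+\|Q\|^2$. We first rule out the loss as the cause of collapse.

**Proposition 3.2 (The loss opposes collapse).** *Assume (A1)–(A3) for a fixed law, with finite population loss $L(M)=\mathbb E\varphi(p)$. If $\beta\ge2\beta_0$, then $L(M)\ge L(\beta_0M/\beta)+c$. Along gradient flow in $(K,Q)$ we have $R\le R_0+2(n+1)\beta_0$ at all times, so the entropy is bounded away from zero.*

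SGD takes the steps $K_{t+1}=K_t-\eta G_tQ_t$ and $Q_{t+1}=Q_t-\eta G_t^\top K_t$. Its squared gradient norm is $N_t=\|G_tQ_t\|^2+\|G_t^\top K_t\|^2$, and
$$R_{t+1}-R_t=-4\eta s_t+\eta^2N_t. \tag{1}$$
Up to logarithms, the two terms have means of size $\eta H_t$ and at least $\eta^2dR_tH_t/B$ at low entropy. The entropy cancels from the comparison.

**Theorem 3.3 (SGD collapses).** *Assume (A1) and (A2). Let $\eta>0$, $B\ge1$ and $R_0>0$ be arbitrary, and put $\rho=\eta+B/(\eta d)$.*

*(a) Almost surely, either the head collapses or $R_t\to0$. Collapse has positive probability. If $\rho\le c$, it has probability one.*

*(b) Almost surely on the event of collapse,*
$$H_t=t^{-1+o(1)},\qquad\|M_t\|=t^{1+o(1)},\qquad\max_{u<t}\sqrt{N_u}=t^{1/2+o(1)} .$$
*Moreover, for every $k$, all but $t^{o(1)}$ of the first $t$ gradients have norm at most $t^{-k}$.*

*(c) Collapse has probability at least $1-R_+/R_0$, where $R_+=C\rho\log(2+\rho)$.*

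*(d) Under (A3) as well, the head reaches the region $\beta<\beta_0$, where $H\ge c$, with probability at least $1-R_0/R_-$. Here $R_-=c/(\eta(1+d/B))$.*

If $R_t\to0$, attention becomes uniform and ignores its input. Thus a standard head cannot keep any nontrivial soft attention pattern forever. Parts (a)–(c) need no convexity, and they apply to every head of the multi-head classifier above.

**Entropy collapse and training stability.** In this model, causation runs in both directions. Noisy steps enlarge the weights and lower the entropy. The enlarged weights make the next near-tie produce a larger step. By (b), gradients then vanish on almost every step and explode on the rest. By Proposition 3.2, the loss stays a constant above its optimum.

**The point of no return.** If $B\le d$ and $\eta^2\le B/d$, both $R_-$ and $R_+$ equal $B/(\eta d)$ up to a constant and a logarithm. Zhai et al. probed collapse by dividing the logits by a temperature $\tau$. This is equivalent to replacing $(R,\eta)$ by $(R/\tau,\eta/\tau)$. When the rescaled parameters lie in the above range, recovery therefore gives way to collapse at $\tau\approx\sqrt{\eta dR/B}$, up to the same factors.

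Large weights alone do not imply collapse, because large factors can have a small product. The proof excludes this through a deterministic inequality (Lemma C.1). It shows that $K$ and $Q$ cannot grow through a small number of effective updates unless their product grows too.

### 3.3 σReparam

σReparam replaces a matrix $W$ by $\gamma W/\sigma(W)$. We consider two placements.

- *Per layer.* The key and query matrices have their own gains, initialized equally. By symmetry the gains stay equal, so $M=\gamma^2U$ with $U=KQ^\top/(\sigma(K)\sigma(Q))$. SGD gives $\gamma_{t+1}=\gamma_t-\eta\gamma_t\langle G_t,U_t\rangle$.
- *On the logit matrix.* Here $M=\gamma U$ with $U=W/\sigma(W)$, where $W$ is a free matrix or the product $KQ^\top$. SGD gives $\gamma_{t+1}=\gamma_t-\eta\langle G_t,U_t\rangle$.

The unnormalized matrices may follow any update rule that keeps them nonzero and does not use future data. This allows SGD, Adam and LARS.

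**Theorem 3.4 (σReparam prevents collapse).** *Assume (A1)–(A3), and let $\eta>0$ and $B\ge1$ be arbitrary.*

*(a) With per-layer σReparam, from any state at time $t$, the entropy reaches at least $c/(1+\eta\sqrt n)$ after at most $C\sqrt n\,\gamma_t^4/\eta$ further steps in expectation. In particular, collapse has probability zero.*

*(b) With σReparam on the logit matrix, training is stable. Per-layer training is also stable whenever $\|U_t\|$ is bounded below by a positive constant, as it is for $n=1$.*

Theorems 3.3 and 3.4 concern the same data and the same function class, so the difference between them is due to the parameterization alone.

### 3.4 A Critical Learning Rate

Theoretical work often trains the logit matrix directly, by $M_{t+1}=M_t-\eta G_t$. The noise then no longer grows with the weights, and there is a phase transition.

**Theorem 3.5.** *Assume (A1)–(A3), and let $M_0$ be arbitrary. If $\eta\le cB/d^2$, training is stable. If $\eta\ge CB/d^2$, then $H_t=t^{-1/3+o(1)}$ almost surely. For the pointer task with $T=2$, the two conclusions hold for $\eta<\eta_c$ and $\eta>\eta_c$ respectively, where*
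$$\eta_c=\frac{5B}{(d-1)^2}.$$

This threshold does not depend on the label distribution. By Theorem 3.4(b), σReparam raises it to infinity in every dimension. This gives a precise form to the suggestion of Zhai et al. that the method works by freeing the scale of the weights from their dimension.

## 4 Conclusion

Unbiased gradient noise suffices to collapse an attention head, even when the loss prefers soft attention. The key–query factorization makes this possible at every constant learning rate, and σReparam rules it out at every constant learning rate.

The results have limits. They assume fresh Gaussian-like inputs and a bounded backpropagated signal. They do not cover weight decay or decaying step sizes, and we do not prove collapse under momentum or Adam. The rates are asymptotic, and collapse from $R_0\ll R_-$ may take very long. We do not decide whether $R_t\to0$ can occur when $\rho$ is large. For general per-layer σReparam we prove recovery, but not the stronger stability property. Finally, our proof uses only a bounded direction and a single gain, so it does not single out the spectral norm among such normalizations.

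# Appendices

## A Proof of Lemma 3.1

We take $(q,X)$ to be standard Gaussian. By (A1), this changes expectations of nonnegative quantities by a factor of at most $\Lambda$. In part (d), the density is already included in $m$.

### A.1 The Query

Put $b=|Mq|$, $F(r)=\mathbb P(b\le r)$ and $h_2=\mathbb E(1+b)^{-2}$. We use the following theorem of Latała (1999). If $\mu$ is a log-concave probability measure and $S$ is a symmetric convex set with $\mu(S)\le\kappa<1$, then $\mu(\varepsilon S)\le C_\kappa\varepsilon\mu(S)$ for $\varepsilon\in[0,1]$.

Let $\beta>0$. Since $\mathbb Eb^2=\beta^2$ and $\mathbb Eb^4\le3\beta^4$, the Paley–Zygmund inequality gives $F(\beta/2)\le13/16$. Hence
$$F(r)/r\le CF(r')/r'\qquad(0<r\le r'\le\beta/2). \tag{2}$$
In particular, for every nonzero matrix $A$ and standard Gaussian vector $x$,
$$\mathbb P(|Ax|\le\varepsilon\|A\|)\le C\varepsilon. \tag{3}$$

We have $h=\int_0^\infty F(r)(1+r)^{-2}dr$ and $h_2=2\int_0^\infty F(r)(1+r)^{-3}dr$. Jensen's inequality and (3) give the two bounds on $h$ in (a). For $\beta\ge16$ and $r_0=\sqrt\beta$, applying (2) below and above $r_0$ gives
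$$h_2\le\frac{2h}{r_0}+C\frac{F(r_0)}{r_0},\qquad h\ge c\,\frac{F(r_0)}{r_0}\log\beta .$$
Therefore
$$h_2\le Ch/\log\beta\qquad(\beta\ge16). \tag{4}$$

We also need, for unit $y$ and $j,k>0$,
$$\mathbb E\frac{\langle q,y\rangle^2}{1+b}\le h,\qquad
\mathbb E\frac{|q|^k}{(1+b)^j}\le\mathbb E|q|^k\,\mathbb E\frac1{(1+b)^j},\qquad
\mathbb E\frac{|q|^2}{1+b}=(d-1)h+h_2. \tag{5}$$
For the first, use the right singular basis of $M$. Cross terms vanish by symmetry. Each diagonal term is bounded by Chebyshev's association inequality, because $b$ increases with $q_i^2$. The second is the same inequality in the radius $|q|$. The third follows from $\mathbb E[(|q|^2-d)f]=\mathbb E\langle q,\nabla f\rangle$ with $f=(1+b)^{-1}$.

### A.2 Near-Ties: Parts (a) and (b)

Fix $q$ and write $Mq=bv$ with $|v|=1$. Decompose $X=zv^\top+X^\perp$, where $z=Xv\sim N(0,I_T)$ is independent of $X^\perp$. The logits are $a=bz$.

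Let $i,j$ index the largest and second largest coordinates of $z$, and put $\delta=z_i-z_j$. Let $\delta'$ be the gap between the largest and third largest, with $\delta'=\infty$ if $T=2$. Summing over pairs or triples of indices and integrating their differences gives, for $k\ge0$ and $\varepsilon>0$,
$$\mathbb E_z|z|^ke^{-\varepsilon b\delta}\le\frac{C_{k,\varepsilon}}{1+b},\qquad\mathbb E_ze^{-b\delta'/2}\le\frac C{(1+b)^2}. \tag{6}$$
On $\{|z|\le1\}$, the density of $\delta$ is bounded below near zero. Thus
$$\mathbb P(|z|\le1,\ b\delta\le1)\ge\frac c{1+b},\qquad\mathbb P(|z|\le1,\ 1\le b\delta\le2)\ge\frac cb\ \text{ for }b\ge C. \tag{7}$$

We have $J=\sum_{k<l}p_kp_l(e_k-e_l)(e_k-e_l)^\top$ and $p_l\le e^{-(a_i-a_l)}$. Also $\mathrm{Ent}(p)\le\sum_{l\ne i}(1+a_i-a_l)e^{-(a_i-a_l)}$. With $\omega=p_ip_j\,b\delta$, it follows that
$$\mathrm{Ent}(p)+\sigma(J)+|Ja|\le Ce^{-b\delta/2},\qquad|Ja-\omega(e_i-e_j)|\le Ce^{-b\delta'/2}. \tag{8}$$

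Call $\{b\delta\le1\}$ a *tie*. On a tie, $p_i,p_j\ge1/(eT)$, so $\mathrm{Ent}(p)\ge c$. Together with (6)–(8), this proves (a) and the first two bounds in (b). The third follows from $|s|\le\Lambda b|z|$.

Next, $|y^\top Gy'|\le\Lambda\sigma(J)|Xy|\,|\langle q,y'\rangle|$ and $\mathbb E[|Xy|^2\mid z]\le|z|^2+T$. Also $\|G\|\le\Lambda\sigma(J)\|X\|\,|q|$. Applying (8), (6) and (5) in turn proves the rest of (b).

### A.3 The Noise: Part (c)

The $k$th row of $JX$ is $p_k(x_k-\sum_lp_lx_l)^\top$. Using rows $i$ and $j$, on a tie we get
$$\|JXA\|\ge c\min_{k\ne l}|A^\top(x_k-x_l)|\quad\text{for every matrix }A. \tag{9}$$
Apply (3) to the differences of the rows of $X^\perp$ and use (A2). For a small constant $c$, the event
$$\mathcal E=\{X\in\mathcal O,\ \min_{k\ne l}|x_k-x_l|\ge c\sqrt d\}\quad\text{satisfies}\quad\mathbb P(\mathcal E\mid q,z)\ge\frac1{2\Lambda}\ \text{ for }|z|\le1. \tag{10}$$
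So, given $q$, with probability at least $c/(1+b)$ we have $X\in\mathcal O$ and $\|JX\|^2\ge cd$. By (A2) and (5),
$$\mathbb E\|G\|^2\ge cd\,\mathbb E\frac{|q|^2}{1+b}\ge cd^2h.$$

Now let $M=KQ^\top$ and $R=\|K\|^2+\|Q\|^2>0$. Given the inputs, $(GQ,G^\top K)=\mathcal A\nabla\varphi(p)$ for a linear map $\mathcal A$ with $\mathcal A\mathbf 1=0$ and
$$\|\mathcal A\|^2=\|JX\|^2|Q^\top q|^2+|q|^2\|JXK\|^2. \tag{11}$$
If $X\in\mathcal O$, the variable $|\mathcal A(\nabla\varphi-\nabla\tilde\varphi)|^2$ has conditional mean at least $2\|\mathcal A\|^2/\Lambda$ and is at most $4\Lambda^2\|\mathcal A\|^2$. It is therefore at least $c\|\mathcal A\|^2$ with conditional probability at least $c$. It remains to show
$$\mathbb P(X\in\mathcal O,\ \|\mathcal A\|^2\ge cdR)\ge c/(1+\beta).$$

*Case $\|Q\|^2\ge R/2$.* By (3) and Markov's inequality, with probability at least $1/2$ we have $|Q^\top q|\ge c\|Q\|$ and $b\le C\beta$. The first term of (11) and the consequence of (10) above give the claim.

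*Case $\|K\|^2\ge R/2$.* We create the tie by moving the query. Since $\mathbb P(\mathcal O)\ge c$, (3) and Markov's inequality show that with probability at least $c$,
$$X\in\mathcal O,\qquad\min_{k\ne l}|K^\top(x_k-x_l)|\ge c\|K\|,\qquad\|XM\|\le C\beta,\qquad\tfrac12\sqrt d\le|q|\le2\sqrt d .$$
Condition on such $X$ and $|q|$. Let $q'$ be uniform among the vectors orthogonal to $q$ of the same length. Each $q_\theta=q\cos\theta+q'\sin\theta$ has the law of $q$. With probability at least $1/2$, both $|XMq|$ and $|XMq'|$ are at most $C\beta$. The gap between the two largest entries of $XMq_\theta$ is then $C\beta$-Lipschitz in $\theta$.

This gap vanishes for some $\theta$. Otherwise one index would be the unique maximizer on the whole circle, including at both $q$ and $-q$. Hence ties occupy an arc of length at least $c/(1+\beta)$. Averaging over $\theta$ shows that $q$ gives a tie with probability at least $c/(1+\beta)$. Now use (9) and the second term of (11).

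### A.4 The Restoring Force: Part (d)

Fix $q$, and let $\bar m(p,z)$ be the average of $m(p,q,zv^\top+X^\perp)$ over $X^\perp$. It is bounded and $\Lambda$-Lipschitz in $z$. It is monotone in $p$, and strongly monotone with constant $\Lambda^{-2}$ when $|z|\le1$. We have $\mathbb Es=\mathbb E_qD(q)$, where $D(q)=\mathbb E_z\langle\bar m(p,z),Ja\rangle$. By (6) and (8),
$$D(q)\ge\mathbb E_z\,\omega\langle\bar m(p,z),e_i-e_j\rangle-C(1+b)^{-2}.$$

Let $z^*$ be $z$ with its two largest coordinates exchanged, and let $p^*=\operatorname{softmax}(bz^*)$. This involution preserves Gaussian measure and $\omega$, and it reverses $e_i-e_j$. Moreover $|z-z^*|=\sqrt2\,\delta$ and $p-p^*=(p_i-p_j)(e_i-e_j)$. The expectation above therefore equals
$$\tfrac12\mathbb E_z\,\omega\langle\bar m(p,z)-\bar m(p^*,z^*),e_i-e_j\rangle\ \ge\ \mathbb E_z\,\omega\left[\Lambda^{-2}(p_i-p_j)\mathbf 1_{|z|\le1}-\Lambda\delta\right].$$
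For $b\ge C$, the first term is at least $c/b$ by (7). The second is at most $C/b^2$ in absolute value, by (6) and $\omega\delta\le Ce^{-b\delta/2}/b$. Since $D$ is bounded, we obtain $D(q)\ge c/(1+b)-C/(1+b)^2$ for all $b$. Thus $\mathbb Es\ge ch-Ch_2$, and (4) finishes the proof. ∎

## B Three Martingale Lemmas

**Lemma B.1 (Sums).** *Let $Y_u\ge0$ be known at time $u+1$, with finite conditional mean $\mu_u=\mathbb E_uY_u$. For every $\varepsilon>0$, almost surely $\sum_{u<t}Y_u=O\big((1+\sum_{u<t}\mu_u)^{1+\varepsilon}\big)$.*

*Proof.* By comparison with an integral, $\sum_uY_u(1+\sum_{r\le u}\mu_r)^{-1-\varepsilon}$ has mean at most $1/\varepsilon$. It is therefore finite almost surely. ∎

**Lemma B.2 (Escape).** *Let $R_t\ge0$ and $\alpha_t\ge0$ be adapted, and let $R_*,\nu>0$. Suppose that whenever $R_t\ge R_*$,*
$$\mathbb E_tR_{t+1}^{-1}\le(1-\alpha_t)R_t^{-1}\qquad\text{and}\qquad\alpha_t\ge c'R_t^{-\nu}.$$
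*Let $\Omega$ be the event that $R_t\ge R_*$ for all large $t$.*

*(i) If $R_0>0$, then $\mathbb P(\Omega)\ge1-R_*/R_0$.*

*(ii) Almost surely on $\Omega$, we have $R_t\ge t^{1/\nu-o(1)}$ and $\sum_{u<t}\alpha_u\le\log R_t+O(1)$ for large $t$.*

*(iii) Let $r_0\ge0$. Suppose there is $\varepsilon>0$ such that $\mathbb P_t(R_{t+1}\ge R_t+\varepsilon)\ge\varepsilon$ whenever $r_0\le R_t\le2R_*$. Then almost surely off $\Omega$, we have $R_t<r_0$ for all large $t$. If $R_0\ge r_0$, then $\mathbb P(\Omega)>0$.*

*Proof.* Stopped when $R_t$ first falls below $R_*$, the process $1/R_t$ is a nonnegative supermartingale. The maximal inequality gives (i).

For (ii), fix $t_0$. Let $Z_t=1/R_t$ if $R_u\ge R_*$ for all $u\in[t_0,t]$, and $Z_t=0$ otherwise. Then $\mathbb E_tZ_{t+1}\le Z_t-c'Z_t^{1+\nu}$, so Jensen's inequality gives $\mathbb EZ_t=O(t^{-1/\nu})$. By the maximal inequality,
$$\mathbb P\Big(\sup_{t\ge2^k}Z_t\ge k^22^{-k/\nu}\Big)=O(k^{-2}).$$
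Borel–Cantelli gives the first bound. The process $Z_t\exp(\sum_{t_0\le u<t}\alpha_u)$ is also a nonnegative supermartingale. It is almost surely bounded, which gives the second bound. Take the union over $t_0$.

For (iii), from any $R_t\ge r_0$ the process reaches $2R_*$ with probability bounded below. By (i), $\mathbb P_t(\Omega)$ is then at least a fixed positive constant. Lévy's zero–one law gives $\mathbb P_t(\Omega)\to0$ off $\Omega$, and the claim follows. ∎

**Lemma B.3 (Confinement).** *Let $V_t\ge0$ be adapted, with $V_0$ deterministic and $\beta_t\le C'(1+V_t)$. Put $\Delta_t=V_{t+1}-V_t$. Suppose that $\mathbb E_t|\Delta_t|^k\le C'_kh_t$ for all integers $k\ge1$, and that $\mathbb E_t\Delta_t\le-c'h_t$ whenever $V_t\ge C'$. Then training is stable.*

*Proof.* For large $V_t$, the binomial formula gives
$$\mathbb E_tV_{t+1}^{k+2}-V_t^{k+2}\le h_t\big(-c'V_t^{k+1}+C'V_t^k\big).$$
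On bounded sets the left side is bounded. Since $h_t\ge c'/(1+V_t)$, it is always at most $C'-c'V_t^k$. Summing shows that the time averages of $\mathbb EV_t^k$ are bounded. Finally, $H_t^{-1}\le C'(1+V_t)$. ∎

## C Proofs of Proposition 3.2 and Theorem 3.3

### C.1 Large Factors Have a Large Product

For an orthogonal projection $P$ on $\mathbb R^n$, put $P^\perp=I-P$ and
$$f_P=\|KP^\perp\|^2+\|QP\|^2,\qquad\text{so that}\qquad f_P+f_{P^\perp}=R .$$
Choose $P$ to project onto the eigenvectors of $K^\top K$ with eigenvalue greater than $\beta$. Then $\|KP^\perp\|^2\le n\beta$. Also $\beta^2=\operatorname{tr}(K^\top KQ^\top Q)\ge\beta\|QP\|^2$, and $QP=0$ if $\beta=0$. Hence
$$\min_Pf_P\le(n+1)\beta. \tag{12}$$

**Lemma C.1.** *Put $S_t=2\eta\sum_{u<t}|s_u|$ and $\Gamma_t=\eta^2\sum_{u<t}\|G_u\|^2$. Every SGD trajectory satisfies*
$$R_t\le R_0+(1+\Gamma_t)\big((n+1)\beta_t+S_t\big).$$

*Proof.* Fix $P$. Since $KP^\perp Q^\top+KPQ^\top=M$, expanding the squares gives
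$$f_P(u+1)-f_P(u)=-2\eta s_u+\eta^2\big(\|G_uQ_uP^\perp\|^2+\|G_u^\top K_uP\|^2\big). \tag{13}$$
The bracket lies between $0$ and $\|G_u\|^2f_{P^\perp}(u)$. The lower bound gives $f_P(u)\le f_P(t)+S_t$ for $u\le t$. The upper bound, applied to $P^\perp$, then gives
$$f_{P^\perp}(t)\le R_0+S_t+\Gamma_t\big(f_P(t)+S_t\big).$$
Add $f_P(t)$ and choose $P$ by (12) at time $t$. ∎

**Proof of Proposition 3.2.** By Lemma 3.1(a, d), the derivative of $r\mapsto L(rM/\beta)$ is at least $c/(r(1+r))$ for $r\ge\beta_0$. Integration gives the first claim.

Under gradient flow, the calculation in (13) gives $\dot f_P=-2\mathbb Es$ for every $P$. So $f_{P^\perp}-f_P$ is conserved, and (12) yields $R\le R_0+2(n+1)\beta$. If $R>R_0+2(n+1)\beta_0$, then $\beta>\beta_0$ and $\dot R=-4\mathbb Es<0$. The flow therefore cannot exceed this level. Since $\beta\le R/2$, Lemma 3.1(a) bounds the entropy below. ∎

### C.2 The Weights Escape

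Put $\kappa=\min(1,\eta^2d/B)$, so that $\eta/\kappa\le\rho$. We first show that, when $R_t>0$,
$$\mathbb E_t\min\big(1,\eta^2N_t/R_t\big)\ge\frac{c\kappa}{1+\beta_t}. \tag{14}$$

Let $\xi_l$ be the gradient in $(K,Q)$ of the $l$th example, and let $\tilde\xi_l$ be the same with $\varphi$ resampled. The function $\chi(x)=\min(1,\eta^2|x|^2/R_t)$ satisfies $\chi(x-x')\le2\chi(x)+2\chi(x')$. So the left side of (14) is at least $\frac14\mathbb E_t\chi\big(B^{-1}\sum_l(\xi_l-\tilde\xi_l)\big)$.

The differences are independent and symmetric, so we may insert independent random signs. By Paley–Zygmund over the signs, with probability at least $3/16$ the sum has squared norm at least $\frac14\sum_l|\xi_l-\tilde\xi_l|^2$. Let $Z\le B$ count the examples for which the event in Lemma 3.1(c) occurs. The left side of (14) is then at least
$$c\,\mathbb E_t\min\big(1,\eta^2dZ/B^2\big)\ge c\kappa\,\mathbb E_tZ/B\ge c\kappa/(1+\beta_t),$$
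which proves (14).

By (1), whenever $R_{t+1}>0$,
$$\frac{R_t}{R_{t+1}}\le\frac{R_t}{R_t+\eta^2N_t}+\frac{4\eta|s_t|}{R_{t+1}}\le1-\frac12\min\Big(1,\frac{\eta^2N_t}{R_t}\Big)+\frac{4\eta|s_t|}{R_{t+1}}. \tag{15}$$
Suppose $R_t\ge R_+$, with a sufficiently large constant in the definition of $R_+$. Then $R_{t+1}\ge R_t/2$, because $|s_t|\le C$. By Lemma 3.1(a, b), the last term of (15) has mean at most
$$\frac{C\eta\log(2+R_t)}{R_t(1+\beta_t)}.$$
Since $\eta\le\rho\kappa$, the choice of $R_+$ makes this an arbitrarily small multiple of $\kappa/(1+\beta_t)$. Hence
$$\mathbb E_t\frac1{R_{t+1}}\le\Big(1-\frac{c\kappa}{1+\beta_t}\Big)\frac1{R_t}\qquad\text{when }R_t\ge R_+. \tag{16}$$
As $\beta_t\le R_t/2$, Lemma B.2 applies with $R_*=R_+$, $\nu=1$ and $\alpha_t=c\kappa/(1+\beta_t)$. Let $\Omega$ be its escape event.

**Leaving bounded sets.** We check the hypothesis of Lemma B.2(iii) for each $r_0>0$. On $r_0\le R_t\le2R_+$, the increment of $R_t$ has bounded second moment. By Paley–Zygmund, it suffices to bound $\mathbb E_t(R_{t+1}-R_t)_+$ below.

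If $\|Q_t\|\le\varepsilon_0$, then $\beta_t\le C'\varepsilon_0$, so $\mathbb E_t|s_t|\le C'\varepsilon_0$. Also $\mathbb E_tN_t\ge c'$ by (14). For small $\varepsilon_0$, (1) gives the bound.

If $\|Q_t\|>\varepsilon_0$, consider the event that every example in the batch satisfies $\mathcal E$ from (10), together with $|Q_t^\top q|\ge c\varepsilon_0$, $b\le C'$ and $|z|\le\varepsilon_1$. For each small $\varepsilon_1>0$, its probability is bounded below. On it, every example is a tie and $|s_t|\le C'\varepsilon_1$. By (A2), (9) and (11), the mean of $N_t$ given the inputs is at least a positive constant independent of $\varepsilon_1$. For small $\varepsilon_1$, (1) again gives the bound.

Thus $\mathbb P(\Omega)>0$, and $R_t\to0$ almost surely off $\Omega$.

### C.3 Escape Implies Collapse

Work on $\Omega$. Put $R_t^*=\max_{u\le t}R_u$ and $\ell_t=\log(2+R_t^*)$. Lemma B.2(ii) gives $R_t\ge t^{1-o(1)}$ and $\sum_{u<t}(1+\beta_u)^{-1}=O(\ell_t)$. By Lemma 3.1(a), $\sum_{u<t}h_u=O(\ell_t^2)$. Lemmas 3.1(b) and B.1 then give, for each fixed $\varepsilon>0$,
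$$S_t+\Gamma_t+\sum_{u<t}\|G_u\|^\varepsilon=O(\ell_t^3). \tag{17}$$

By (1), $R_t\ge R_t^*-2S_t\ge R_t^*/2$ for large $t$. Lemma C.1 now yields $\beta_t\ge R_t^*/\ell_t^4$ for large $t$, and hence $h_t=O(\ell_t^5/R_t^*)$. Consequently
$$\mathbb E_t(R_{t+1}-R_t)_+\le C'(1+R_t)h_t=O(\ell_t^5).$$
By Lemma B.1, $R_t^*=O\big((t\ell_t^5)^{1+\varepsilon}\big)$ for every $\varepsilon>0$, so $R_t^*\le t^{1+o(1)}$. We conclude that $R_t$ and $\beta_t$ are both $t^{1+o(1)}$, and that $H_t=t^{-1+o(1)}$.

For the gradients, (1) and (17) give $\sum_{u<t}N_u=t^{1+o(1)}$. Since $N_u\le\|G_u\|^2R_t^*$, (17) shows that at most $t^{(k+1)\varepsilon+o(1)}$ steps $u<t$ have $\sqrt{N_u}>t^{-k}$. As $\varepsilon$ is arbitrary, there are at most $t^{o(1)}$ such steps. For $k=1$ they carry all but $o(1)$ of $\sum_{u<t}N_u$. Hence $\max_{u<t}N_u=t^{1+o(1)}$.

So collapse coincides with $\Omega$ up to a null set. This proves (b) and the first two claims of (a). Lemma B.2(i) gives (c).

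### C.4 Certain Collapse and Recovery

**The last claim of (a).** Let $\rho$ be sufficiently small. Then $R_+\le1$. Since $B/d\le\rho^2$, we also have $B(T+1)\le d/2$ and $2B\le d/8$. We extend (16) to $0<R_t\le1$.

Let $\Pi$ project onto the orthogonal complement of all tokens in the batch. The update leaves $\Pi K$ and $\Pi Q$ unchanged, so $R_{t+1}\ge\|\Pi K_t\|^2+\|\Pi Q_t\|^2$. Under the Gaussian law, $\Pi$ is a uniformly random projection of rank $d'\ge d/2$. For a unit vector $v$ and an integer $k\le d/8$, the moments of the beta distribution give
$$\mathbb E|\Pi v|^{-2k}=\prod_{j=1}^k\frac{d-2j}{d'-2j}\le4^k .$$

Take $k=2B$ and apply Jensen's inequality over the columns of $K_t$ and $Q_t$. The batch has density at most $\Lambda^B$, so $\mathbb E_t(R_t/R_{t+1})^{2B}\le(16\Lambda)^B$. Hence $\mathbb E_t(R_t/R_{t+1})^2\le16\Lambda$.

Also $\mathbb E_ts_t^2\le CR_t^2$. By Cauchy–Schwarz, the last term of (15) has mean at most $C\eta\le C\rho\kappa$. For small $\rho$, (14) absorbs this term. So (16) holds for all $R_t>0$, and Lemma B.2 applies with every $R_*>0$. Parts (i) and (ii) give $\mathbb P(R_t\to\infty)\ge1-R_*/R_0$. Let $R_*\downarrow0$.

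**Part (d).** Lemma 3.1(b) gives $\sigma(\mathbb EG)^2\le Ch$ and $\mathbb E(\|GQ\|^2+\|G^\top K\|^2)\le CdRh$. Splitting the batch gradient into its mean and fluctuation yields $\mathbb E_tN_t\le C(1+d/B)R_th_t$. While $\beta_t\ge\beta_0$ and $R_t\le R_-$, Lemma 3.1(d) therefore gives
$$\mathbb E_tR_{t+1}-R_t\le-c\eta h_t\le-c\eta/(1+R_-).$$
The process leaves this region almost surely. By optional stopping, it leaves through $R_t>R_-$ with probability at most $R_0/R_-$. ∎

## D Proofs of Theorems 3.4 and 3.5

### D.1 σReparam

Put $\lambda_t=\gamma_t^2$. For both placements, when $\lambda_t>0$,
$$\lambda_{t+1}-\lambda_t=-2\eta s_t+\eta^2s_t^2/\lambda_t. \tag{18}$$
In contrast to (1), the noise term decreases with the scale. If $\beta_t\ge\beta_0$ and $\lambda_t\ge C\eta$, Lemma 3.1(b, d) gives
$$\mathbb E_t(\lambda_{t+1}-\lambda_t)\le-c\eta h_t,\qquad\mathbb E_t(\lambda_{t+1}-\lambda_t)^2\le C\eta^2h_t. \tag{19}$$

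**(a)** The matrix $U_t$ has rank at most $n$ and spectral norm at most one, so $\lambda_t\ge\beta_t/\sqrt n$. Put $\beta_1=\max(\beta_0,C\eta\sqrt n)$ with $C$ large. While $\beta_t\ge\beta_1$, (19) gives
$$\mathbb E_t\lambda_{t+1}^2-\lambda_t^2\le-c\eta\lambda_th_t\le-\frac{c\eta}{\sqrt n}\cdot\frac{\beta_t}{1+\beta_t}\le-\frac{c\eta}{2\sqrt n}.$$
By optional stopping, the expected time to reach $\beta<\beta_1$ is at most $C\sqrt n\,\lambda_t^2/\eta$. In that region $H\ge c/(1+\eta\sqrt n)$. The argument applies from every time, so the region is visited infinitely often almost surely.

**(b)** Apply Lemma B.3 with $V_t=\lambda_t$. In both cases $\|U_t\|$ is bounded above and below. Thus $\beta_t\le C'(1+\lambda_t)$, and large $\lambda_t$ forces $\beta_t\ge\beta_0$. The drift condition follows from (19).

The last term of (18) is $\eta^2\langle G_t,U_t\rangle^2$ for the logit matrix and $\eta^2s_t\langle G_t,U_t\rangle$ per layer. These expressions are also valid at $\lambda_t=0$. Lemma 3.1(b) gives the moment condition. ∎

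### D.2 The Critical Learning Rate

Now put $R_t=\beta_t^2$ and $\Delta_t=R_{t+1}-R_t=-2\eta s_t+\eta^2\|G_t\|^2$. By Lemma 3.1(b), $\Delta_t\ge-C\eta$ and $\mathbb E_t|\Delta_t|^k\le C'_kh_t$. Since $\|\mathbb EG\|^2\le C'h^2$,
$$\mathbb E_t\Delta_t=-2\eta\,\mathbb E_ts+\frac{\eta^2}B\,\mathbb E_t\|G\|^2+o(h_t), \tag{20}$$
uniformly as $\beta_t\to\infty$. For large $\beta$, Lemma 3.1 gives $ch\le\mathbb Es\le Ch$ and $cd^2h\le\mathbb E\|G\|^2\le Cd^2h$. So, for large $R_t$, the drift is at most $-c'h_t$ if $\eta\le cB/d^2$, and at least $c'h_t$ if $\eta\ge CB/d^2$.

With negative drift, Lemma B.3 gives stability. With positive drift and large $R_t$,
$$\mathbb E_t\frac1{R_{t+1}}\le\frac1{R_t}-\frac{\mathbb E_t\Delta_t}{R_t^2}+\frac{2\,\mathbb E_t\Delta_t^2}{R_t^3}\le\frac1{R_t}\big(1-c'R_t^{-3/2}\big).$$
Lemma B.2 applies with $\nu=3/2$. Its part (iii) applies with $r_0=0$: use the second bounded-set argument of Appendix C.2, with $|q|\ge c$ in place of the condition on $Q_t^\top q$.

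Hence $R_t\ge t^{2/3-o(1)}$ almost surely, and $h_t\le t^{-1/3+o(1)}$. Lemma B.1 applied to $|\Delta_t|$ gives $R_t\le t^{2/3+o(1)}$. Therefore $H_t=t^{-1/3+o(1)}$.

It remains to find the sign of (20) for the two-token pointer task. Code the label as $y=1$ for token 1 and $y=-1$ for token 2, and let $f=\mathbb E[y\mid q,X]$. The difference $\zeta=z_1-z_2\sim N(0,2)$ has density $\varrho=1/(2\sqrt\pi)$ at zero. Put $x=b\zeta$, $\psi(x)=e^x/(1+e^x)^2$ and $\theta(x)=\tanh(x/2)$. Then $G=\psi(x)(\theta(x)-y)(x_1-x_2)q^\top$, and
$$\mathbb E[s\mid q,X]=x\psi\,(\theta-f),\qquad\mathbb E[\|G\|^2\mid q,X]=|q|^2\psi^2\,(1+\theta^2-2f\theta)\big(\zeta^2+|x_1^\perp-x_2^\perp|^2\big).$$

Integrate over $\zeta$ with the other Gaussian coordinates fixed. Replace its density by $\varrho$, replace $f$ by its value at $\zeta=0$, and drop $\zeta^2$. Since $f$ is Lipschitz and $\psi$ decays exponentially, the errors after averaging over $X$ are $O(b^{-2})$ and $O(|q|^2b^{-2})$ respectively, for $b\ge1$. The terms containing $f$ are now odd in $x$ and vanish.

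Using $\psi'=-\psi\theta$ and the substitution $p=e^x/(1+e^x)$,
$$\int_{\mathbb R}x\psi\theta\,dx=1,\qquad\int_{\mathbb R}\psi^2(1+\theta^2)\,dx=\int_0^1p(1-p)\big(1+(2p-1)^2\big)\,dp=\frac15 .$$
Also $\mathbb E|x_1^\perp-x_2^\perp|^2=2(d-1)$. Hence, for all $b$,
$$\mathbb E[s\mid q]=\frac\varrho{1+b}+O\big((1+b)^{-2}\big),\qquad\mathbb E[\|G\|^2\mid q]=|q|^2\Big(\frac{2(d-1)\varrho}{5(1+b)}+O\big((1+b)^{-2}\big)\Big).$$
Average over $q$ using (4) and (5). Then (20) becomes
$$\mathbb E_t\Delta_t=2\eta\varrho\,h_t\Big(\frac{\eta(d-1)^2}{5B}-1+o(1)\Big).$$
For large $R_t$, this is at most $-c'h_t$ when $\eta<\eta_c$ and at least $c'h_t$ when $\eta>\eta_c$. The two cases treated above complete the proof. ∎
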